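\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\PPhat}{{\hat{\mathbb P}_N}}
\newcommand{\X}{\mathcal X}
\newcommand{\mP}{\mathcal P}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\txi}{\tilde\xi}

\title{A Short Proof of the Monte Carlo Guarantee for Distributionally Robust
Optimization with Targeted Integral Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted ambiguity sets, introduced by Fang, Cheng, Hanasusanto and Wang, bound
the expected loss of an adversarial distribution at every feasible decision.
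Their main approximation theorem says that, for a loss with $J$ affine pieces,
enforcing the bound at $M$ random decisions leaves an average violation of order
$\sqrt{J\log J(\log M)^3/M}$ in any dimension. The existing proof rests on
fat-shattering dimensions, metric entropy and chaining. We give a proof of about
a page that uses none of these and cites only McDiarmid's inequality. It keeps
the uncertain parameter common to all affine pieces and applies one elementary
contraction lemma twice. The resulting rate is $\sqrt{J/M}$, with explicit
constants, on bounded and unbounded supports alike. We also give short proofs of
the accompanying convergence, suboptimality, duality and excess-risk results.
\end{abstract}

\noindent\emph{Key words:} distributionally robust optimization, integral
probability metric, constraint sampling, Rademacher complexity, contraction

\section{Introduction}

Distributionally robust optimization (DRO) chooses a decision by solving
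\[
\min_{x\in\X}\ \sup_{\QQ\in\mP}\ \EE_\QQ[\ell(x,\txi)],
\]
where the ambiguity set $\mP$ collects the distributions that the data do not
rule out. Such sets are usually described by moments \citep{DY10} or by
transport distances \citep{MK18}. \citet{FCHW26} describe them through the loss
itself. They admit a distribution if, at every decision in $\X$, its expected
loss exceeds that of a reference distribution by at most $\epsilon$.

This definition imposes a continuum of constraints, so Fang et al.\ retain only
those at $M$ randomly drawn decisions. Their Theorem~3 shows that every
distribution satisfying the sampled constraints nearly satisfies the others on
average. Their Theorem~4 deduces convergence and a suboptimality bound. They do
not single out a main theorem; we take it to be this Monte Carlo guarantee,
which justifies their algorithm and has the deepest proof.

The heart of that proof is a bound on the Rademacher complexity of the functions
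$z\mapsto\max_{j}(a_j(z)^\top\xi+b_j(z))$, indexed by $\xi$. Fang et al.\ give
each piece its own parameter $\xi_j$. They then invoke the bound of \citet{AK24}
for arbitrary maxima of $J$ affine functions. We observe that this enlargement
is what makes the problem hard. If $\xi$ stays common to all pieces, contraction
removes the maximum and leaves a single linear function of $(\xi,1)$. Its
coefficient is a sum of $JM$ vectors with independent signs, so its length is of
order $\sqrt{JM}$.

\medskip
\noindent\textbf{Informal Theorem.}
\emph{With high probability, every distribution within the second-moment budget
that satisfies the $M$ sampled constraints has average violation
$\mathcal O(\sqrt{J/M})$, whatever its support.}
\medskip

Our contributions are of three kinds.
\begin{itemize}
\item \textbf{An elementary proof of the Monte Carlo guarantee.} We prove
Theorems~3 and~4 of Fang et al.\ at full strength, using none of their lemmas. A
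contraction lemma, proved here in a few lines, replaces the entropy and chaining
estimates. A mixture of two distributions replaces weak compactness and uniform
integrability. No duality theorem for the relaxed problem is needed.

\item \textbf{Stronger conclusions from the same argument.} The logarithmic
factors disappear, and convergence holds almost surely. Unbounded support
requires no truncation and no tail assumption.

\item \textbf{A self-contained account of the exact model.} We also prove the
excess-risk and duality theorems of Fang et al. The savings here are modest: we
avoid covering numbers in the first and moment-problem duality in the second.
\end{itemize}

\subsection{Related Literature}

\noindent\textbf{Maxima of affine functions.} The closest work is
\citet{FCHW26}, and we know of no other proof of their theorem. Like them, we
begin with McDiarmid's inequality, symmetrization and removal of the hinge. They
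continue with Corollary~5 of \citet{AK24}. Its proof passes from sup-norm
covering numbers to a fat-shattering dimension, then to Euclidean covering
numbers by the theorem of \citet{MV03}, and finally to Dudley's integral.

\medskip
\noindent\textbf{Contraction inequalities.} The scalar contraction principle
appears in \citet{LT91}, and \citet{MZ03} prove it one summand at a time.
\citet{Mau16} and \citet{CKMY16} extend it to vector-valued classes, the latter
also for a mixed sup-norm. Our Lemma~\ref{lem:contraction} is a sup-norm form of
their inequality, proved by the method of Meir and Zhang and of Maurer, and we
do not claim it as new. In this form it needs no Khintchine inequality. The
second-moment computation for a shared linear parameter also appears in
\citet[Section~4.3]{Mau16} and \citet[Theorem~2]{CKMY16}. Rescaling to the unit
ball by homogeneity is familiar from neural networks \citep{Bach17}. Our
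contribution is to show that these elementary devices suffice for the sampled
ambiguity set.

\medskip
\noindent\textbf{Convexity arguments.} Restoring feasibility by mixing with a
Slater point is classical \citep{Rob75}. Fang et al.\ use such a mixture in
their Appendix~C to repair truncated distributions; we use it to repair sampling
error. Our duality proof is the standard multiplier argument
\citep[Chapter~8]{Lue69}. The shrunken-copy argument in our excess-risk proof is
borrowed from \citet{BK99}.

\subsection{Paper Structure and Notation}

\noindent\textbf{Paper structure.} Section~\ref{sec:model} sets up the exact
model, Section~\ref{sec:mc} states the main results, and
Section~\ref{sec:unbounded} discusses unbounded support. Theorems~1--4 carry the
same numbers as their counterparts in \citet{FCHW26}. Proofs are in the
appendices, with the main argument in Appendix~\ref{app:containment}.

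\medskip
\noindent\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$. The
symbols $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$ stand for the
Euclidean, maximum and operator norms. We write $\mathscr P(\Xi)$ for the
probability distributions on $\Xi$ and $\delta_\xi$ for the point mass at $\xi$.
The continuous functions on $\X$, with the sup-norm, form $\mathcal C(\X)$, and
the finite nonnegative Borel measures form $\mathcal M_+(\X)$.

\section{The Expected Hinge-Constrained Model}\label{sec:model}

We adopt the setting of Fang et al. The decision set $\X\subseteq\RR^{D_x}$ is
compact and convex, with $\|x\|\le R_x$ on $\X$. The support
$\Xi\subseteq\RR^{D_\xi}$ satisfies $\|\xi\|\le R_\xi$ on $\Xi$, where we allow
$R_\xi=\infty$. The loss is
\[
\ell(x,\xi)=\max_{j\in[J]}\bigl(a_j(x)^\top\xi+b_j(x)\bigr),\qquad
a_j(x)=A_jx+\bar a_j,\quad b_j(x)=\mathbf b_j^\top x+\bar b_j .
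\]
Write $\omega(\QQ)=\EE_\QQ\|\txi\|^2$. The loss, the true distribution
$\PP^\star\in\mathscr P(\Xi)$ and the data-driven reference distribution
$\PPhat\in\mathscr P(\Xi)$ satisfy two conditions.
\begin{enumerate}
\item[(A)] $|\ell(x,\xi)|\le c_1+c_2\|\xi\|$ on $\X\times\Xi$, for some
$c_1,c_2\ge0$.
\item[(B)] $\omega(\PPhat)<\Omega$ and $\omega(\PP^\star)\le\Omega$.
\end{enumerate}

Fix $\epsilon\ge0$ and a distribution $\ZZ$ with full support on $\X$. Put
\[
f_\QQ(z)=\EE_\QQ[\ell(z,\txi)],\qquad \hat f=f_\PPhat,\qquad
f^\star=f_{\PP^\star},\qquad g_\QQ=f_\QQ-\hat f-\epsilon,\qquad
h_\QQ=[g_\QQ]_+ .
\]
With $\mQ=\{\QQ\in\mathscr P(\Xi):\omega(\QQ)\le\Omega\}$, the relaxed and exact
ambiguity sets are
\[
\mP_\epsilon(\eta)=\{\QQ\in\mQ:\EE_\ZZ[h_\QQ]\le\eta\},\qquad
\mP_\epsilon=\mP_\epsilon(0).
\]
The DRO problem minimizes $F=\sup_{\QQ\in\mP_\epsilon}f_\QQ$ over $\X$. Let
$\hat v$ be its value and $\mathcal S$ its set of minimizers.

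For $\QQ\in\mQ$ we have $\EE_\QQ\|\txi\|\le\sqrt\Omega$. Hence (A) and the
inequality $|\max_jy_j-\max_jy'_j|\le\|y-y'\|_\infty$ give
\begin{equation}\label{eq:basic}
|f_\QQ(z)|\le\bar c,\qquad |f_\QQ(z)-f_\QQ(z')|\le L\|z-z'\|
\qquad\forall z,z'\in\X,
\end{equation}
where $\bar c=c_1+c_2\sqrt\Omega$ and
$L=\max_j\|A_j\|_{\rm op}\sqrt\Omega+\max_j\|\mathbf b_j\|$. A continuous
nonnegative function with zero mean under $\ZZ$ vanishes on $\X$, so
\begin{equation}\label{eq:semi}
\mP_\epsilon=\{\QQ\in\mQ: g_\QQ\le0\text{ on }\X\}.
\end{equation}
This set contains $\PPhat$. Thus $\hat f\le F\le\hat f+\epsilon$, the function
$F$ is $L$-Lipschitz, and $\mathcal S\ne\emptyset$.

\subsection{Performance Guarantees}

The first result turns pointwise concentration into an excess-risk bound. It is
not used in later sections.

\begin{theorem}\label{thm:risk}
Let $\varepsilon:\RR_+\to\RR_+$. Suppose that, for each $z\in\X$ and
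$\delta\in(0,1)$,
\begin{equation}\label{eq:pointwise}
\mathrm{Prob}\Bigl(|f^\star(z)-\hat f(z)|>
\varepsilon\bigl(\log(1/\delta)\bigr)/\sqrt N\Bigr)\le\delta .
\end{equation}
Fix $\delta\in(0,1)$ and set
\[
\epsilon=\frac1{\sqrt N}\Bigl(\varepsilon\bigl(D_x\log(1+2R_xL\sqrt N)
+\log(1/\delta)\bigr)+2\Bigr).
\]
Then $\PP^\star\in\mP_\epsilon$ with probability at least $1-\delta$. With
probability at least $1-2\delta$, every $\hat x\in\mathcal S$ satisfies
\[
f^\star(\hat x)\le\min_{\X}f^\star
+\varepsilon\bigl(\log(1/\delta)\bigr)/\sqrt N+\epsilon .
\]
\end{theorem}

\subsection{Dual Formulation}

From now on the data, and hence $\PPhat$, are fixed. The suboptimality bound of
Section~\ref{sec:mc} refers to the following dual problem.

\begin{theorem}\label{thm:dual}
For every $\epsilon\ge0$, the problem
\begin{equation}\label{eq:dual}
\begin{aligned}
\min\ \ &\alpha+\beta\Omega+\int_\X(\hat f+\epsilon)\,\mathrm d\nu\\
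\textup{s.t.}\ \ &x\in\X,\ \alpha\in\RR,\ \beta\ge0,\ \nu\in\mathcal M_+(\X),\\
&\ell(x,\xi)\le\alpha+\beta\|\xi\|^2+\int_\X\ell(z,\xi)\,\nu(\mathrm dz)
\qquad\forall\xi\in\Xi
\end{aligned}
\end{equation}
has value $\hat v$, and its minimum is attained.
\end{theorem}

\section{Monte Carlo Sampling}\label{sec:mc}

Draw $z_1,z_2,\dots$ independently from $\ZZ$. The sampled ambiguity set is
\[
\mP^M_\epsilon=\Bigl\{\QQ\in\mQ:\frac1M\sum_{m\in[M]}h_\QQ(z_m)\le0\Bigr\}
=\{\QQ\in\mQ:g_\QQ(z_m)\le0\ \ \forall m\in[M]\}.
\]
It contains $\mP_\epsilon$ by \eqref{eq:semi}. The sampled objective
$F_M=\sup_{\QQ\in\mP_\epsilon^M}f_\QQ$ is $L$-Lipschitz. Let $\hat v_M$ be its
minimum over $\X$ and $\hat x_M$ a minimizer.

\subsection{Containment Guarantee}

Define
\[
B_j=\begin{bmatrix}A_j^\top&\mathbf b_j\\ \bar a_j^\top&\bar b_j\end{bmatrix},
\qquad
\kappa=\max_{j\in[J]}\|B_j\|_{\rm op}\sqrt{1+R_x^2},\qquad
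\rho=\sqrt{1+\min\{\Omega,R_\xi^2\}} .
\]

\begin{theorem}\label{thm:main}
For $M\ge1$ and $\tau\in(0,1)$, set
\begin{equation}\label{eq:eta}
\eta=2\kappa\rho\sqrt{\frac JM}
+2(c_1+c_2\sqrt\Omega)\sqrt{\frac{\log(1/\tau)}{2M}} .
\end{equation}
Then $\mP^M_\epsilon\subseteq\mP_\epsilon(\eta)$ with probability at least
$1-\tau$.
\end{theorem}

Theorem~3 of Fang et al.\ assumes $R_\xi<\infty$ and has the same second term.
Its first term is $\mathcal O(R\sqrt{J\log J(\log M)^3/M})$ with
$R=\kappa(1+R_\xi^2)^{1/2}$, where we read the logarithms as at least one, as
usual. Since $\kappa\rho\le R$, Theorem~\ref{thm:main} implies their statement.

\begin{remark}[Why the parameter must stay shared]
The proof ends with the bound
$\EE\|\sum_{m,j}\sigma_{mj}v_{mj}\|\le\kappa\sqrt{JM}$, for independent signs
$\sigma_{mj}$ and vectors of length at most $\kappa$. With a separate parameter
for each piece, contraction would instead produce
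$\sum_j\EE\|\sum_m\sigma_{mj}v_{mj}\|$. This can be of order $\kappa J\sqrt M$,
too large to recover the dependence on $J$ obtained by Fang et al.
\end{remark}

\subsection{Convergence and Suboptimality Guarantees}

Let $r_M=\max_{x\in\X}\min_{m\in[M]}\|x-z_m\|$ be the covering radius of the
sample.

\begin{theorem}\label{thm:conv}
\textup{(i)} For every sample, $F\le F_M\le F+2Lr_M$ on $\X$. As $M\to\infty$,
we have $\hat v_M\to\hat v$ and $\mathrm{dist}(\hat x_M,\mathcal S)\to0$ almost
surely, and hence in probability.

\textup{(ii)} Suppose that some optimal solution of \eqref{eq:dual} satisfies
$\nu\le\gamma\ZZ$ for a finite $\gamma\ge0$, and let $\gamma^\star$ be the
infimum of such $\gamma$ for this $\nu$. With $\eta$ as in \eqref{eq:eta}, with
probability at least $1-\tau$,
\[
F(\hat x_M)\le\hat v_M\le\hat v+\gamma^\star\eta .
\]
\end{theorem}

The domination hypothesis in (ii) is that of Fang et al. Unlike their
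convergence proof, the proof of (i) does not use Theorem~\ref{thm:main}.

\section{Extensions to Unbounded Support}\label{sec:unbounded}

Theorems~\ref{thm:main} and~\ref{thm:conv} already cover $\Xi=\RR^{D_\xi}$, with
$\rho=\sqrt{1+\Omega}$. In this case Fang et al.\ analyze a modified ambiguity
set with a sub-Weibull tail constraint, although they recommend the unmodified
set $\mP^M_\epsilon$ in practice. Our results apply directly to the recommended
set. One change in the proof also gives their containment theorem for the
modified set.

\begin{corollary}\label{cor:tail}
For $t>0$ and $p\ge0$, let
$\mathcal T=\{\QQ\in\mQ:\QQ(\|\txi\|>t)\le p\}$ and
\[
\eta'=2\kappa\sqrt{1+t^2}\sqrt{\frac JM}
+2\bar c\sqrt{\frac{\log(1/\tau)}{2M}}+2c_1p+2c_2\sqrt{\Omega p}.
\]
Then $\mP^M_\epsilon\cap\mathcal T\subseteq\mP_\epsilon(\eta')\cap\mathcal T$
with probability at least $1-\tau$.
\end{corollary}

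Taking $p=2/M$ and their threshold $t=t_M$ gives Theorem~6 of Fang et al.\
without the factor $\sqrt{\log J(\log M)^3}$.

\section{Concluding Remarks}

The dimension-free sampling rate comes from two features of the loss: all pieces
share the parameter $(\xi,1)$, and the loss is positively homogeneous in it.
Sharing makes chaining unnecessary, and homogeneity makes truncation
unnecessary. We do not claim that the factor $\sqrt J$ is optimal. We have not
revisited the conic reformulations of Fang et al., their concentration bounds
for particular data processes, or their convergence and suboptimality results
for the tail-constrained model.

\appendix

\section{Proofs of Section~\ref{sec:model}}

\subsection{Performance Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $\mathbb U$ be the uniform distribution on $\X$ within its affine hull, and
put
\[
\lambda=(1+2R_xL\sqrt N)^{-1},\qquad
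\mathcal B=\{z\in\X:f^\star(z)-\hat f(z)>\epsilon-2/\sqrt N\}.
\]
By \eqref{eq:pointwise} at level $\delta\lambda^{D_x}$ and Fubini's theorem,
$\EE[\mathbb U(\mathcal B)]\le\delta\lambda^{D_x}$.

If $\PP^\star\notin\mP_\epsilon$, then $f^\star(z_0)-\hat f(z_0)>\epsilon$ for
some $z_0\in\X$, by (B) and \eqref{eq:semi}. On the set
$(1-\lambda)z_0+\lambda\X\subseteq\X$, the $2L$-Lipschitz function
$f^\star-\hat f$ differs from its value at $z_0$ by at most
$4L\lambda R_x\le2/\sqrt N$. So this set lies in $\mathcal B$, and
$\mathbb U(\mathcal B)\ge\lambda^{D_x}$. By Markov's inequality this happens
with probability at most $\delta$.

Fix a minimizer $x^\star$ of $f^\star$. When $\PP^\star\in\mP_\epsilon$,
\[
f^\star(\hat x)\le F(\hat x)\le F(x^\star)\le\hat f(x^\star)+\epsilon .
\]
As in Fang et al., applying \eqref{eq:pointwise} at $x^\star$ and a union bound
finishes the proof.
\end{proof}

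\subsection{Dual Formulation}

We use two textbook facts. Two disjoint nonempty convex sets in a normed space,
one of them open, are separated by a nonzero continuous linear functional
(Hahn--Banach). Every positive linear functional on $\mathcal C(\X)$ is
integration against a measure in $\mathcal M_+(\X)$ (Riesz).

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $(x,\alpha,\beta,\nu)$ be feasible with objective value $V$. Integrating the
constraint against $\QQ$, with Fubini's theorem justified by (A), gives
\begin{equation}\label{eq:weak}
f_\QQ(x)\le V+\int_\X g_\QQ\,\mathrm d\nu\qquad\forall\QQ\in\mQ .
\end{equation}
By \eqref{eq:semi}, $\hat v\le F(x)\le V$.

Now fix $x\in\mathcal S$. If $\epsilon=0$, then $(x,0,0,\delta_x)$ is feasible
with value $\hat f(x)=F(x)=\hat v$. If $\epsilon>0$, consider the convex set
\[
\mathcal K=\bigl\{\bigl(g_\QQ,\ \omega(\QQ)-\Omega,\ \hat v-f_\QQ(x)\bigr):
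\QQ\in\mathscr P(\Xi),\ \omega(\QQ)<\infty\bigr\}
\subseteq\mathcal C(\X)\times\RR^2 .
\]
It misses the open convex cone of strictly negative triples, because negativity
of the first two entries forces $\QQ\in\mP_\epsilon$ and so
$f_\QQ(x)\le\hat v$. Separation gives a nonzero functional that is nonpositive
on this cone and nonnegative on $\mathcal K$. That is, there are
$\nu\in\mathcal M_+(\X)$ and $\beta,\mu\ge0$, not all zero, with
\[
\int_\X g_\QQ\,\mathrm d\nu+\beta\bigl(\omega(\QQ)-\Omega\bigr)
+\mu\bigl(\hat v-f_\QQ(x)\bigr)\ge0
\qquad\text{whenever }\omega(\QQ)<\infty .
\]
If $\mu=0$, the choice $\QQ=\PPhat$ forces $\nu=0$ and $\beta=0$, since
$g_\PPhat=-\epsilon<0$ and $\omega(\PPhat)<\Omega$. So we may scale to $\mu=1$.
The choices $\QQ=\delta_\xi$ then give the constraint of \eqref{eq:dual} with
$\alpha=\hat v-\beta\Omega-\int_\X(\hat f+\epsilon)\,\mathrm d\nu$. This feasible
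point has value $\hat v$.
\end{proof}

\section{Proofs of Section~\ref{sec:mc}}

\subsection{Containment Guarantee}\label{app:containment}

Below, the signs $s_m\in\{\pm1\}$ and the sign vectors $\sigma_m\in\{\pm1\}^K$
are uniform, independent of each other and independent of the samples. Sums over
$m$ run over $[M]$.

\begin{lemma}\label{lem:contraction}
Let $\Theta$ be a nonempty set. Let $\psi_m:\Theta\to\RR$ and
$w_m:\Theta\to\RR^K$ be bounded, with
$|\psi_m(\theta)-\psi_m(\theta')|\le\|w_m(\theta)-w_m(\theta')\|_\infty$ for all
$m,\theta,\theta'$. Then
\[
\EE\sup_{\theta\in\Theta}\sum_m s_m\psi_m(\theta)\le
\EE\sup_{\theta\in\Theta}\sum_m\sigma_m^\top w_m(\theta).
\]
\end{lemma}

\begin{proof}
Replace the summands one at a time, conditioning on the signs in the others. It
then suffices to show $\EE\sup(G+s\psi)\le\EE\sup(G+\sigma^\top w)$ for every
bounded $G:\Theta\to\RR$, where we drop the index $m$. Every $y\in\RR^K$
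satisfies $y_k=\EE[\sigma_k\,\sigma^\top y]$, so
$\|y\|_\infty\le\EE|\sigma^\top y|$. Hence, for all $\theta,\theta'$,
\begin{align*}
(G+\psi)(\theta)+(G-\psi)(\theta')
&\le\EE\bigl[G(\theta)+G(\theta')
+|\sigma^\top w(\theta)-\sigma^\top w(\theta')|\bigr]\\
&\le\EE\bigl[\sup(G+\sigma^\top w)+\sup(G-\sigma^\top w)\bigr]
=2\,\EE\sup(G+\sigma^\top w).
\end{align*}
For the second inequality, evaluate the two suprema at $(\theta,\theta')$ or at
$(\theta',\theta)$, according to the sign inside the absolute value. The
supremum of the left side over $\theta,\theta'$ is $2\,\EE\sup(G+s\psi)$.
\end{proof}

We also use the inequality of \citet{McD89}. Let $\Delta$ be a measurable
function of $M$ independent variables that changes by at most $c$ when any one
variable is changed. Then $\Delta\le\EE\Delta+c\sqrt{(M/2)\log(1/\tau)}$ with
probability at least $1-\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
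Suprema over $\QQ$ range over $\mQ$. By \eqref{eq:basic} they are continuous,
hence measurable, in the sample points. Put
\[
\Delta=\sup_\QQ\Bigl(\EE_\ZZ[h_\QQ]-\frac1M\sum_mh_\QQ(z_m)\Bigr),
\]
so that $\mP^M_\epsilon\subseteq\mP_\epsilon(\Delta)$. Since
$0\le h_\QQ\le2\bar c$, McDiarmid's inequality applies with $c=2\bar c/M$ and
gives the second term of \eqref{eq:eta}. It remains to show
$\EE\Delta\le2\kappa\rho\sqrt{J/M}$.

Let $v_{mj}=(a_j(z_m),b_j(z_m))=B_j^\top(z_m,1)$. Then $\|v_{mj}\|\le\kappa$ and
$\ell(z_m,\xi)=\max_jv_{mj}^\top(\xi,1)$. Rescaling $(\xi,1)$ to unit length
shows that, for every $\xi$,
\begin{equation}\label{eq:homog}
\sum_ms_m\ell(z_m,\xi)\le\sqrt{1+\|\xi\|^2}\;W,\qquad\text{where }
W=\max_{\|u\|\le1}\sum_ms_m\max_jv_{mj}^\top u\ge0 .
\end{equation}
The required bound is now the chain
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac M2\,\EE\Delta
&\overset{(a)}\le\EE\sup_\QQ\sum_ms_mh_\QQ(z_m)
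\overset{(b)}\le\EE\sup_\QQ\sum_ms_mf_\QQ(z_m)\\
&\overset{(c)}\le\rho\,\EE W
\overset{(d)}\le\rho\,\EE\Bigl\|\sum_{m,j}\sigma_{mj}v_{mj}\Bigr\|
\overset{(e)}\le\rho\kappa\sqrt{JM}.
\end{aligned}
\end{equation}
We justify each step; (b)--(e) hold conditionally on $z_1,\dots,z_M$.
\begin{enumerate}
\item[(a)] Let $(z'_m)$ be an independent copy of $(z_m)$. Jensen's inequality
gives $M\,\EE\Delta\le\EE\sup_\QQ\sum_m(h_\QQ(z'_m)-h_\QQ(z_m))$. Swapping $z_m$
and $z'_m$ preserves the joint law, so the $m$th difference may be multiplied by
$s_m$. Splitting the supremum gives two terms with equal expectation.

\item[(b)] Apply Lemma~\ref{lem:contraction} with $\Theta=\mQ$ and $K=1$, using
$|h_\QQ-h_{\QQ'}|\le|f_\QQ-f_{\QQ'}|$.

\item[(c)] Integrate \eqref{eq:homog} against $\QQ$ and use
$\EE_\QQ(1+\|\txi\|^2)^{1/2}\le(1+\omega(\QQ))^{1/2}\le\rho$.

\item[(d)] Apply Lemma~\ref{lem:contraction} on the unit ball with $K=J$,
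$\psi_m(u)=\max_jv_{mj}^\top u$ and $w_m(u)=(v_{mj}^\top u)_{j\in[J]}$. Then use
$\max_{\|u\|\le1}y^\top u=\|y\|$.

\item[(e)] The signs are orthonormal, so
$\EE\|\sum_{m,j}\sigma_{mj}v_{mj}\|^2=\sum_{m,j}\|v_{mj}\|^2\le JM\kappa^2$.
Apply Jensen's inequality.\qedhere
\end{enumerate}
\end{proof}

\subsection{Convergence and Suboptimality Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(i) We have $F\le F_M$ because $\mP_\epsilon\subseteq\mP^M_\epsilon$. Let
$\QQ\in\mP^M_\epsilon$ and $d>2Lr_M$. The function $g_\QQ$ is $2L$-Lipschitz and
nonpositive at each $z_m$, so $f_\QQ-\hat f\le\epsilon+d$ on $\X$. The mixture
$\QQ'=(\epsilon\QQ+d\,\PPhat)/(\epsilon+d)$ lies in $\mQ$ and satisfies
\[
f_{\QQ'}-\hat f=\frac{\epsilon}{\epsilon+d}(f_\QQ-\hat f)\le\epsilon,\qquad
f_\QQ-f_{\QQ'}=\frac{d}{\epsilon+d}(f_\QQ-\hat f)\le d .
\]
Thus $\QQ'\in\mP_\epsilon$ and $f_\QQ\le F+d$. Taking the supremum over $\QQ$
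and letting $d\downarrow2Lr_M$ gives $F_M\le F+2Lr_M$. In particular,
\[
\hat v\le F(\hat x_M)\le\hat v_M\le\hat v+2Lr_M .
\]
Since $\ZZ$ has full support, the sequence $(z_m)$ is almost surely dense in
$\X$, and then $r_M\to0$ by compactness. On this event $\hat v_M\to\hat v$, and
every cluster point of $(\hat x_M)$ lies in $\mathcal S$ by continuity of $F$.
Compactness of $\X$ gives $\mathrm{dist}(\hat x_M,\mathcal S)\to0$.

(ii) Let $(x,\alpha,\beta,\nu)$ be the given optimal solution. Its value is
$\hat v$ by Theorem~\ref{thm:dual}, and letting $\gamma\downarrow\gamma^\star$
shows $\nu\le\gamma^\star\ZZ$. On the event of Theorem~\ref{thm:main},
inequality \eqref{eq:weak} gives, for every $\QQ\in\mP^M_\epsilon$,
\[
f_\QQ(x)\le\hat v+\int_\X h_\QQ\,\mathrm d\nu
\le\hat v+\gamma^\star\EE_\ZZ[h_\QQ]\le\hat v+\gamma^\star\eta .
\]
Hence $F(\hat x_M)\le\hat v_M\le F_M(x)\le\hat v+\gamma^\star\eta$.
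\end{proof}

\section{Proofs of Section~\ref{sec:unbounded}}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
We may assume $\mathcal T\ne\emptyset$. Repeat the proof of
Theorem~\ref{thm:main} with suprema over $\mathcal T$. Only step (c) changes.
Use \eqref{eq:homog} where $\|\xi\|\le t$, and use (A) and the Cauchy--Schwarz
inequality where $\|\xi\|>t$. For $\QQ\in\mathcal T$ this gives
\[
\sum_ms_mf_\QQ(z_m)\le\sqrt{1+t^2}\;W+M\bigl(c_1p+c_2\sqrt{\Omega p}\bigr).
\]
The chain \eqref{eq:chain} then yields
$\EE\Delta\le2\kappa\sqrt{1+t^2}\sqrt{J/M}+2c_1p+2c_2\sqrt{\Omega p}$, and
McDiarmid's inequality supplies the remaining term of $\eta'$.
\end{proof}

\end{document}
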